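# Positive Definiteness and Mixed Membership in the Two-Path Partial Correlation Network Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

The two-path partial correlation network (2PPCN) of Xu (2026) draws the links and weights of a concentration matrix separately, but a draw describes a Gaussian panel only if it is positive definite. We determine what the model looks like given that event. A nominal degree $d$ falls to order $d^{2/(2+\underline u^2)}$, where $\underline u$ is the lowest possible sociability. We identify the limiting weighted network and give a two-term expansion of the log-probability of positive definiteness. Although partial correlations vanish, the rescaled covariance matrix of $k$ randomly chosen series converges to the inverse Wishart law with $k+1$ degrees of freedom, whatever their memberships. Marginal correlations are therefore uniform on $(-1,1)$, and the panel has arbitrarily many strong factors. Memberships can still be estimated consistently from the weakest links. The limit theorems also cover spike-and-slab priors truncated to the positive definite cone.

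**Keywords:** Partial Correlation Network, Positive Definiteness, Mixed Membership Estimation, Inverse Wishart Law, Spike-and-Slab Prior

## 1 Introduction

Group structure can be built into a large panel by placing a random graph inside its concentration matrix. Brownlees et al. (2022) use a graph Laplacian for this purpose, which makes the matrix positive definite by construction. Xu (2026) proposes a more flexible design with two paths. Mixed memberships decide which entries are nonzero, and an independent sociability variable decides how large they are.

Nothing in this design makes the matrix positive definite, and for large $N$ almost no draw is. If a panel has been observed, the draw behind it was one of the rare valid ones. We therefore ask: *what remains of the two paths, and of the memberships, given that the panel exists?*

First, we find that the two paths largely trade roles. Sociability collapses to its lowest value, and that value sets the exponent of the number of links. The relative sizes of the surviving weights are set by the memberships and the degree parameters. We describe this network through an explicit system of equations and compute the probability of the conditioning event.

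Second, the covariance matrix has a universal limit. After rescaling, any fixed number of randomly chosen series has an inverse Wishart covariance matrix, although with probability tending to one no two of them are linked. The correlation of two members of one group has the same uniform limit law as that of members of different groups. For every fixed $k$, the $k$-th eigenvalue of the correlation matrix is of order $N$. A model written without common factors thus produces a strong factor panel.

Third, conditioning can create groups that are absent from the membership matrix. The distortion disappears on the weakest links, and this gives a consistent membership estimator with $T=N+o(N)$ periods.

Three lines of earlier work are close to ours. The first concerns priors with independent entries truncated to the positive definite cone (Wang 2015). Carter & Rossell (2026) show that truncation can favour sparser graphs and study how to choose parameters so that its effect is small. We describe the limit when truncation dominates.

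The second concerns exactly solvable ensembles. These include Gaussian matrices conditioned to be positive (Dean & Majumdar 2006) and uniform correlation matrices (Joe 2006, Hansen 2026), which correspond to the complete graph. Inverse Wishart marginals are classical on the cliques of conjugate decomposable models (Dawid & Lauritzen 1993). Our limit is the marginally uniform law of Barnard et al. (2000). Here it arises on unlinked units of a sparse random graph, with no invariance or conjugacy.

The third concerns sparse random matrices. Augeri (2024) obtains spectral large deviations for sparse Wigner matrices with bounded weights. We borrow her idea that, at this exponential scale, a quadratic form in one row reduces to its diagonal part. Our weights are unbounded on their natural scale, so the reduction needs a separate proof. Our use of Grothendieck's inequality follows Guédon & Vershynin (2016). To our knowledge, Theorems 1–3 are new even for identically distributed entries.

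Section 2 contains the model, the estimator and the theorems. Section 3 gives closed forms, and Section 4 concludes. All proofs are in the supplementary material.

## 2 Methodology

### 2.1 The Admissible Two-path Partial Correlation Network

Given $\Lambda\succ0$, let $Y_1,\dots,Y_T$ be independent $\mathcal N(0,\Sigma)$ vectors with $\Sigma=\Lambda^{-1}$. As in Theorem 1 of Xu (2026), the membership matrix $\Pi\in\mathbb R^{N\times K}$, with rows $\pi_i'$, is a fixed parameter. The link probabilities are $P=\Theta\Pi B\Pi'\Theta$.

**Definition 1.** *(Admissible 2PPCN). Under $\mathbb P$, the sociabilities $\varphi_i$ are independent and uniform on $[\underline u,\overline u]$. Given $\varphi$, draw independently for $i<j$*
$$A_{ij}\sim Bernoulli(P_{ij}),\qquad W_{ij}\sim Beta(\varphi_i\varphi_j,\sigma_{ij}),$$
*and set $\Lambda_{ij}=\Lambda_{ji}=A_{ij}W_{ij}$, $A_{ii}=0$ and $\Lambda_{ii}=1$. The admissible 2PPCN is $\mathbb Q=\mathbb P(\,\cdot\mid\Lambda\succ0)$.*

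The unit diagonal makes $-\Lambda_{ij}$ the partial correlation. It is also the largest diagonal that the original definition permits. Write
$$a_{ij}=\varphi_i\varphi_j,\qquad a=\underline u^2,\qquad b=a/2 .$$
Throughout, $c$ and $C$ are positive constants that do not depend on $N$.

**Assumption 1.** *The odds $q_{ij}=P_{ij}/(1-P_{ij})$ satisfy $q_{ij}=(1+o(1))(d/N)\kappa_{ij}$ uniformly in $i\ne j$. Here $(\log N)^7\le d\le CN$, and $\kappa$ is symmetric with all entries in $[c,C]$.*

The Beta law may be replaced by any weight law satisfying the next two assumptions.

**Assumption 2.** *The constants $0<\underline u\le\overline u\le1$ are fixed. Given $\varphi$, the density of $|W_{ij}|$ on $(0,1)$ is $w^{a_{ij}-1}f(a_{ij},w)$. The fixed function $f$ is positive, continuously differentiable in $w$, and continuous at $(a,0)$ with $f_0=f(a,0)>0$. Both $f$ and $|\partial_w\log f|$ are at most $C/(1-w)$.*

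**Assumption 3.** *Either the weights are positive and $\kappa\succeq0$, or their law is symmetric about zero.*

Assumption 2 covers constant $\sigma_{ij}$. When $\underline u<1$ it also covers $\sigma_{ij}=1-\varphi_i\varphi_j$, which gives the mean weight $\varphi_i\varphi_j$ used by Xu (2026).

Assumption 3 holds for positive weights when $B\succeq0$, as in that paper's identification conditions. If $\max P_{ij}\to0$, take $\kappa=(N/d)P$. If $\max P_{ij}\le1-c$, take $\kappa=(N/d)q$, a sum of entrywise powers of $P$.

The scale of the conditioned model is
$$D=\Big(\tfrac12 f_0\,\Gamma(b)\,d\Big)^{1/(1+b)},\qquad V_{ij}=D\Lambda_{ij}^2\quad(i\neq j). \tag{1}$$
For an $N\times N$ matrix $M$ we use the cut norm
$$\|M\|_\square=N^{-2}\max_{y,z\in\{\pm1\}^N}y'Mz .$$

### 2.2 Algorithm

Fix $K$ and $c_0>0$. Let $\mathcal M$ be the class of matrices with entries $\theta_i\theta_j\pi_i'B\pi_j$ such that $\theta_i\in[c_0,1/c_0]$, $B\succeq c_0I$ has unit diagonal, and every group has at least $c_0N$ pure units. Fix a smooth $g\ge0$ supported in $[1,2]$ with $\int g(v)v^{b-1}dv=\Gamma(b)$.

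**Algorithm 1** Weak-link membership estimation

**Input:** the panel, the class $\mathcal M$, the constants $D$ and $b$, and a bandwidth $\varrho>0$.

1. Compute $\hat\Lambda=(T-N+2)\big(\sum_tY_tY_t'\big)^{-1}$.
2. Set $\hat\kappa_{ii}=0$ and $\hat\kappa_{ij}=\dfrac{N}{D\varrho^{b}}\,g\big(D\hat\Lambda_{ij}^2/\varrho\big)$ for $i\ne j$.
3. Minimize $\|\hat\kappa-\tilde\kappa\|_\square$ over $\tilde\kappa\in\mathcal M$.

**Output:** the membership matrix $\hat\Pi$ of a minimizer.

For small $\varrho$, step 2 keeps only links much weaker than a typical one.

### 2.3 Theory

Assumptions 1–3 are in force from now on. For positive vectors $m,\omega\in\mathbb R^N$ put
$$\tau_{ij}=m_im_j(\omega_i+\omega_j),\qquad h_{ij}=\kappa_{ij}\tau_{ij}^{-b},$$
and consider the system
$$m_i\omega_i=\frac bN\sum_{j=1}^Nh_{ij},\qquad \omega_i=\frac bN\sum_{j=1}^Nh_{ij}\frac{\omega_j}{\omega_i+\omega_j},\qquad i=1,\dots,N. \tag{2}$$

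**Lemma 1.** *System (2) has a solution with all $m_i,\omega_i\in[c,C]$.*

Fix any such solution, and define
$$\bar h_i=\frac1N\sum_jh_{ij},\qquad \mathcal E=\frac D2\sum_i\bar h_i .$$
Theorem 2 will show that $D\bar h_i$ approximates the degree of unit $i$ and $\mathcal E\asymp ND$ the number of links.

#### 2.3.1 The Conditioned Network

**Theorem 1.** *As $N\to\infty$,*
$$\log\mathbb P(\Lambda\succ0)=\sum_{i<j}\log(1-P_{ij})+\big(1+b+o(1)\big)\mathcal E .$$

The first term is the log-probability that there are no links at all. The second term is of smaller order, and it determines the conditional law.

**Theorem 2.** *Let $\xi\sim Gamma(b,1)$. The following hold in $\mathbb Q$-probability.*

1. *For any deterministic, uniformly bounded, measurable functions $g_{ij}=g_{ji}$,*
$$\Big\|\Big(\frac ND A_{ij}\,g_{ij}(V_{ij})-h_{ij}\,\mathbb E g_{ij}(\xi/\tau_{ij})\Big)_{i,j}\Big\|_\square\to0 .$$
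2. *$N^{-1}\sum_i\max_{j\ne i}\Lambda_{ij}^2\to0$ and $N^{-1}\sum_i(\varphi_i-\underline u)\to0$.*

In cut norm, the network behaves as if $i$ and $j$ were linked with probability $Dh_{ij}/N$ and squared weight $\xi/(D\tau_{ij})$.

#### 2.3.2 The Covariance Matrix

**Theorem 3.** *Fix $k$, and let $I_1,\dots,I_k$ be deterministic sets of at least $cN$ units each. Draw $i_l$ uniformly from $I_l$, independently of each other and of $\Lambda\sim\mathbb Q$. Then*
$$\Psi=\Bigg(\frac{\Sigma_{i_li_n}}{aD\,(\bar h_{i_l}\bar h_{i_n})^{1/2}}\Bigg)_{l,n\le k}$$
*converges in distribution to $\Xi^{-1}$, where $\Xi$ is a $k\times k$ Wishart matrix with $k+1$ degrees of freedom and identity scale.*

The sets $I_l$ may be chosen according to membership, and the limit is unchanged. Let $R$ be the correlation matrix of $Y_t$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$.

**Corollary 1.** *Under $\mathbb Q$, the correlation $R_{i_1i_2}$ converges in distribution to the uniform law on $(-1,1)$. For every fixed $k$,*
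$$\frac N{\lambda_k}=O_p(1),\qquad \liminf_{N\to\infty}\ \mathbb E_{\mathbb Q}\,\frac{\lambda_1+\dots+\lambda_k}{N}\ \ge\ \frac k{k+2}.$$

#### 2.3.3 Consistency of Membership Estimation

Mixed-SCORE methods (Jin et al. 2024, Xu 2026) rest on a population matrix of rank $K$. Conditioning need not preserve this rank.

**Proposition 1.** *If every row of $\kappa$ has average one, then (2) has a solution with $m_i=2$ and $\tau_{ij}=(2a)^{1/(1+b)}$, so that $h\propto\kappa$. In general, if $\kappa\in\mathcal M$, the rank of $h$ is at least the number of distinct values of $\theta_i$ among units that share one membership vector.*

For example, take $K=1$, with half of the units at each of two fixed values of $\theta$. Repeating the solution for two units solves (2), so $h$ has two positive eigenvalues of order $N$. The conditioned network then shows two assortative groups although $\Pi$ has one.

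The link intensity at $V_{ij}=v$ is proportional to $\kappa_{ij}e^{-\tau_{ij}v}v^{b-1}$. The distorting factor tends to one as $v\to0$, which motivates Algorithm 1.

**Theorem 4.** *Suppose that $d=o(N)$, that $\kappa=(N/d)P\in\mathcal M$, and that $(T-N)/(D\log N)\to\infty$. For every $\varepsilon>0$ and every sufficiently small fixed $\varrho$, with probability tending to one under the admissible 2PPCN,*
$$\frac1N\sum_i\|\hat\pi_i-\pi_i\|^2\le\varepsilon$$
*up to a permutation of group labels. Hence $\hat\Pi$ is consistent when $\varrho\to0$ slowly enough.*

### 2.4 Discussion

Conditioning is what results from discarding invalid draws. Inflating the diagonal is another repair, and it defines a different model to which our theorems do not apply. We also leave out unit-specific sociability ranges, and positive weights with indefinite $\kappa$.

The results are asymptotic, and we give no rates. Theorem 4 shows that the memberships remain estimable, but Algorithm 1 takes $D$ and $b$ as known and is not claimed to run in polynomial time. Proposition 1 shows that the low-rank structure can fail. It does not by itself prove that any particular spectral method is inconsistent.

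## 3 Application

### 3.1 Closed Forms and Spike-and-Slab Priors

When the rows of $\kappa$ have average one, the typical degree is
$$D^*=D(2a)^{-a/(2+a)} .$$
Squared weights are asymptotically $\chi^2_a/(4aD^*)$, and the second term of Theorem 1 is $(2+a)ND^*/4$.

Now let each off-diagonal entry be zero with fixed probability $1-p$. Otherwise let it have a symmetric slab density that is positive and continuously differentiable on $[0,1]$, with value $s_0$ at zero. Normal, Laplace and uniform slabs on $[-1,1]$ qualify. This is the case $\underline u=\overline u=1$, and
$$D^*=\Big(\frac\pi2\Big)^{1/3}\Big(\frac{s_0\,pN}{1-p}\Big)^{2/3},\qquad \log\mathbb P(\Lambda\succ0)=\binom N2\log(1-p)+\Big(\frac34+o(1)\Big)ND^* .$$
The truncated prior has link density of order $N^{-1/3}$ for every $p\in(0,1)$. Its effective slab is $\mathcal N(0,1/(4D^*))$, whichever slab was specified.

A uniform slab with $p=2/3$ gives a geometric statement. For a graph on $N$ labelled vertices, take the volume, in its edge coordinates, of the correlation matrices supported on it. The sum of these volumes over all graphs is
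$$\exp\Big\{\Big(\tfrac34(\pi/2)^{1/3}+o(1)\Big)N^{5/3}\Big\}.$$

## 4 Conclusion

Requiring the 2PPCN to define a Gaussian panel changes the model substantially. The network becomes polynomially sparser, differences in sociability disappear, and degree heterogeneity can imitate group structure. The limiting correlations of a fixed number of series do not depend on the memberships and display strong factors. The memberships themselves survive in the weakest links.

# Supplementary Material

## Notation and Cited Results

By (1), $c(\log N)^{14/3}\le D\le CN^{1/(1+b)}$. Put
$$L=\log\log N,\qquad \eta=(\log N)^{-1/3},\qquad t_i=m_i\omega_i=b\bar h_i .$$
Subtracting the two equations in (2), and summing the second over $i$, gives
$$m_i-1=\frac bN\sum_j\frac{h_{ij}}{\omega_i+\omega_j},\qquad \sum_i\omega_i=\frac12\sum_it_i=\frac{b\mathcal E}{D}. \tag{A1}$$

A link is *light* if $|\Lambda_{ij}|\le L/\sqrt D$ and *heavy* otherwise. The matrix of light entries is $\tilde\Lambda$, and $\sum_{\rm lt}$ runs over light links $i<j$.

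Given $\varphi$, let $\nu_{ij}=\delta_0+q_{ij}\mathrm{Law}(W_{ij})$ and $\nu=\bigotimes_{i<j}\nu_{ij}$. Then
$$\mathbb P(\Lambda\succ0)=Z\prod_{i<j}(1-P_{ij}),\qquad Z=\mathbb E_\varphi\,\nu(\Lambda\succ0).$$

As $w\to0$, we have $(ew)^{s-a}f(s,w)\le f_0+o(1)$ uniformly in $s\ge a$. This follows from continuity for $s$ near $a$, and from the bound on $f$ otherwise. Hence, on light links and uniformly in $\varphi$,
$$e^{a_{ij}-a}\,\nu_{ij}(V_{ij}\in dv)\le(1+o(1))\frac DN\kappa_{ij}\frac{v^{b-1}}{\Gamma(b)}\,dv. \tag{A2}$$

We use three published results.

**(F1)** Let $X$ be symmetric with zero diagonal and independent centred entries above it. Suppose their variances satisfy $s_{ij}\le C/N$ and $|X_{ij}|\le\epsilon_N=o((\log N)^{-2})$. Then, for any deterministic $y_i>0$,
$$\|X\|\le\max_i\Big(y_i^{-1}+\sum_js_{ij}y_j\Big)+o_p(1).$$
This is Theorem 1.4 of Bandeira et al. (2023), proved in Brailovskaya & van Handel (2024), combined with the formula of Lehner (1999), which is Lemma 2.4 of Bandeira et al.

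**(F2)** *Grothendieck's inequality.* If $u_i,v_j$ lie in the unit ball of a Hilbert space, then $N^{-2}|\sum_{i,j} M_{ij}\langle u_i,v_j\rangle|\le2\|M\|_\square$.

**(F3)** *Perceptron bound* (Novikoff 1962). Suppose $\|u\|^2\le2$, $\|w_j\|^2\le2$ and $\langle u,w_j\rangle\ge\gamma>0$ for all $j$. Then some sum $y$ of at most $4/\gamma^2$ of the $w_j$, repetitions allowed, has $\langle y,w_j\rangle>0$ for all $j$.

## Appendix A. Proof

**Proof of Lemma 1.** For $m\in(1,\infty)^N$ let
$$F(\omega,m)=\sum_i\omega_i(m_i-1)+\frac1{2N}\sum_{i,j}h_{ij}.$$
As a function of $\omega\in(0,\infty)^N$, it has a positive definite Hessian and diverges at the boundary and at infinity. Its minimizer $\omega(m)$ is therefore unique and smooth in $m$, and it satisfies the first identity in (A1).

Put $u(x)=(x-1)x^b$ and $\bar C=\max\kappa_{ij}/\min\kappa_{ij}$. Choose $1<m_-<2<m_+$ with $u(m_-)<u(2)/\bar C$ and $u(m_+)>\bar Cu(2)$. Maximize $F(\omega(m),m)$ over $[m_-,m_+]^N$. Its derivative in $m_i$ is $(m_i\omega_i-b\bar h_i)/m_i$.

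If $\omega_i$ is the smallest coordinate of $\omega$, that identity gives $b\bar h_i\ge2\omega_i(m_i-1)$. The derivative is then at most $\omega_i(2-m_i)/m_i$, so $m_i\le2$ at the maximizer. In the same way, $m_i\ge2$ if $\omega_i$ is the largest coordinate.

The identity also reads
$$u(m_i)=\frac bN\sum_j\kappa_{ij}m_j^{-b}(\omega_i+\omega_j)^{-b-1}.$$
Thus $\omega_i\ge\omega_l$ implies $u(m_i)\le\bar Cu(m_l)$, and so $u(2)/\bar C\le u(m_i)\le\bar Cu(2)$ for all $i$. The maximizer is interior, all derivatives vanish, and (2) follows.

Finally, $\omega_im_i^{1+b}=\frac bN\sum_j\kappa_{ij}m_j^{-b}(\omega_i+\omega_j)^{-b}$. This gives first $\omega_i^{1+b}\le C$ and then $\omega_i\ge c$. □

**Lemma A.1.** *Let $i\notin S$ and $|S|=s\ge1$, and let $M\succ0$ be indexed by $S$ with unit diagonal. Uniformly in $M$ and $\varphi$,*
$$\Big(\bigotimes_{j\in S}\nu_{ij}\Big)\{x:\ \text{all }x_j\ne0,\ x'M^{-1}x<1\}\le z_s\Big/\binom{N-1}s,\qquad z_s=(CD/s)^{(1+b)s}.$$

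**Proof of Lemma A.1.** Condition on the signs and conjugate $M$ by them, so that all $x_j>0$. There are unit vectors with $M_{jl}=\langle v_j,v_l\rangle$ and $x_j=\langle u,v_j\rangle<1$. Let $x_k$ be the largest coordinate, and list $k$ first. Gram–Schmidt gives
$$x'M^{-1}x=x_k^2+\sum_{j\ne k}(x_j-y_j)^2/\ell_j^2 .$$
Here $y_j$ is a linear function of the earlier coordinates, determined by $M$, and $\ell_j$ is the distance from $v_j$ to the span of the earlier vectors. We have
$$\ell_j^2\le\|v_j-v_k\|^2\le4\|u-v_j\|^2=8(1-x_j),\qquad 1-x_k^2\le2(1-x_j).$$
Therefore
$$\sum_{j\ne k}(x_j-y_j)^2/(1-x_j)^2\le16. \tag{A3}$$

For $r<1/2$, the set $\{w\in(0,1):|w-y|\le r(1-w)\}$ has length at most $2r$. On it, $1-w$ varies by a factor of at most $(1+r)/(1-r)$. The weight density is at most $Cw^{a-1}+C/(1-w)$, so the set has probability at most $Cr^a$. This bound is trivial for $r\ge1/2$. Consequently, uniformly in $y$,
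$$\mathbb E\Big[e^{-s(|W_{ij}|-y)^2/(1-|W_{ij}|)^2};\,|W_{ij}|<1\Big]\le Cs^{-b}.$$

Bound the indicator of (A3) by $e^{16s}\prod_{j\ne k}e^{-s(x_j-y_j)^2/(1-x_j)^2}$. Integrate from the last coordinate to the first, and sum over $k$. The mass is at most $s\,e^{16s}(Cd/N)^s(Cs^{-b})^{s-1}$. Now use $\binom{N-1}s\le(eN/s)^s$ and $d\asymp D^{1+b}$. □

With $z_0=1$, there is a constant $C_1$ such that
$$\sum_sz_s\le e^{CD},\qquad\sum_{s>C_1D}z_s\le e^{-D},\qquad\sum_{s\le2D/L}z_s=e^{o(D)}. \tag{A4}$$

**Lemma A.2.** *Let $M\succ0$ have size $n=N-1$ and unit diagonal, and let $H=(M+I/L)^{-1}$. Call a set $S$ regular if $|S|\le C_1D$ and both of the following hold.*

1. *For every partition $S=S_1\cup S_2$ and every $y$ in the span of the columns of $H$ indexed by $S_1$,*
$$\sum_{j\in S_2}|y_j|\le2(C_1+1)\eta\sqrt D\,\|y\|.$$
2. *Every $x$ with support $S$ and $x'M^{-1}x<1$ has at most $2D/L$ heavy entries.*

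*For large $N$, uniformly in $M$ and $s\le C_1D$, the fraction of $s$-element sets that are not regular is at most $\exp\{-D(\log N)^{1/4}\}$.*

**Proof of Lemma A.2.** Draw $S$ as a uniform ordered sample.

For property 1, fix which positions form $S_1$, in one of $2^s$ ways, and condition on their values. Take a $1/2$-net of the unit sphere of the span, with at most $5^s$ points. It suffices to bound the sum by $(C_1+1)\eta\sqrt D$ on the net.

A net point $y$ has at most $D/\eta^2$ coordinates with $|y_j|>\eta/\sqrt D$. If fewer than $\eta^2D$ of them lie in $S_2$, they contribute at most $\eta\sqrt D$ by Cauchy–Schwarz. The other coordinates contribute at most $C_1\eta\sqrt D$. So property 1 fails with probability at most
$$20^s\Big(\frac{D}{\eta^2(n-s)}\Big)^{\eta^2D}\le\exp\{-cD(\log N)^{1/3}\}.$$

For property 2, let $v_j$ be the columns of $M^{1/2}$ and let $u=M^{-1/2}x$, so that $x_j=\langle u,v_j\rangle$ and $\|u\|<1$. If the property fails then, after replacing $x$ by $-x$ if necessary, at least $D/L$ coordinates exceed $2\gamma$, where $\gamma=L/(2\sqrt D)$.

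Apply (F3) to $(u,-\gamma)$, taking $w_j=(v_j,1)$ for these coordinates and $w_j=-(v_j,1)$ for $j\notin S$. The resulting $y$ defines a set $\{j:\langle y,(v_j,1)\rangle>0\}$ that has at least $D/L$ elements and lies inside $S$. This set belongs to a family of at most $(2N)^{16D/L^2}$ sets determined by $M$ alone. So property 2 fails with probability at most
$$(2N)^{16D/L^2}(s/n)^{D/L}\le\exp\{-cD\log N/L\}.\qquad\square$$

**Lemma A.3.** *There is an event $\mathcal G\subset\{\Lambda\succ0\}$ with $\mathbb Q(\mathcal G^c)\le2Ne^{-D}$ on which every unit has at most $C_1D$ links and at most $2D/L$ heavy links. On $\mathcal G$, the matrix $G=(\Lambda+I/L)^{-1}$ satisfies, for all $i$ and with a deterministic $o(1)$,*
$$\frac1{G_{ii}}+\sum_jG_{jj}\tilde\Lambda_{ij}^2+\frac12\max_{j\ne i}\Lambda_{ij}^2\le1+o(1). \tag{A5}$$

**Proof of Lemma A.3.** Let $x$ be row $i$ without its diagonal entry, and let $M$ be the complementary principal submatrix. Under $\mathbb Q$, given $M$ and $\varphi$, the law of $x$ is $\bigotimes_j\nu_{ij}$ restricted to $\{x'M^{-1}x<1\}$ and normalized. The normalizing constant is at least one, because $x=0$ has mass one.

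By Lemmas A.1 and A.2 and (A4), the support of $x$ is irregular with probability at most
$$e^{-D}+e^{CD}e^{-D(\log N)^{1/4}}\le2e^{-D}.$$
Let $\mathcal G$ be the event that all $N$ supports are regular.

On $\mathcal G$, split $x=\tilde x+x^*$ into light and heavy parts. We have $\|H\|\le L$, $x'Hx<1$ and $\|\tilde x\|\le CL$, so $\|Hx^*\|\le CL^2$. Property 1 then gives $|\tilde x'Hx^*|\le C\eta L^3=o(1)$.

The same bound holds for $\tilde x_J'H\tilde x_{J^c}$, for any set $J$ of coordinates. Its average over all $J$ is $\frac14\sum_{j\ne l}H_{jl}\tilde x_j\tilde x_l$. Hence
$$x'Hx=\sum_jH_{jj}\tilde x_j^2+(x^*)'Hx^*+o(1).$$
By Cauchy–Schwarz, $(x^*)'Hx^*\ge\max_j(x_j^*)^2/(1+1/L)\ge\frac12\max_jx_j^2-o(1)$.

The Schur complement formulas give $1/G_{ii}=1+1/L-x'Hx$ and $G_{jj}-H_{jj}=G_{ij}^2/G_{ii}$. Since $\sum_jG_{ij}^2\le LG_{ii}$, replacing $H_{jj}$ by $G_{jj}$ costs at most $L^3/D$. □

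**Lemma A.4.** *Uniformly over deterministic functions $\gamma_{ij}$ with $\int_0^\infty e^{\gamma_{ij}(v)}v^{b-1}dv\le C$,*
$$Z\,\mathbb E_{\mathbb Q}\Big[1_{\mathcal G}\,e^{\sum_{\rm lt}(\gamma_{ij}(V_{ij})+a_{ij}-a)}\Big]\le\exp\Big\{\frac DN\sum_{i<j}\kappa_{ij}\int_0^\infty e^{\gamma_{ij}(v)}\frac{v^{b-1}}{\Gamma(b)}dv+o(ND)\Big\}.$$

**Proof of Lemma A.4.** The left side is an average over $\varphi$ of integrals against $\nu$. Fix $\varphi$ and the light links with their weights.

Let $S_i$ be the set of heavy neighbours $j<i$ of unit $i$. On $\mathcal G$, we have $|S_i|\le2D/L$, and the principal submatrix on $S_i\cup\{i\}$ is positive definite. Keep only these constraints, and integrate the heavy entries row by row for $i=N,\dots,2$. By Lemma A.1 and (A4), each row contributes at most $e^{o(D)}$, whatever the entries among the earlier units.

The remaining integral over the light entries is a product. Apply (A2) and $1+x\le e^x$ to each factor. □

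**Proof of Theorem 1.** We show that $\log Z=(1+b)\mathcal E+o(ND)$.

*Lower bound.* Fix a compact interval $J\subset(0,\infty)$ of positive length. Restrict all $\varphi_i$ to be at most $\underline u+(\log N)^{-2}$, an event of probability $e^{-o(ND)}$. On this event, (A2) is an asymptotic equality, uniformly for $\tau_{ij}v\in J$.

Define a law $\mathbb P^*$ with independent entries and with signs as in the model. Let $V_{ij}$ have density
$$\frac DN\kappa_{ij}e^{-\tau_{ij}v}\frac{v^{b-1}}{\Gamma(b)}\quad\text{on }\{\tau_{ij}v\in J\},$$
and put the remaining mass at zero. Then
$$p^*_{ij}=\mathbb P^*(A_{ij}=1)=\frac DNh_{ij}\Pr(\xi\in J),\qquad \mathbb E^*\Lambda_{ij}^2=c_J^2\,\frac{b\,h_{ij}}{N\tau_{ij}},$$
where $c_J^2=\mathbb E[\xi;\xi\in J]/b<1$. By (A1), result (F1) with $y_i=m_i/c_J$ gives
$$\|\Lambda-\mathbb E^*\Lambda\|\le c_J+o_p(1).$$

For symmetric weights, $\mathbb E^*\Lambda=I$. For positive weights, the off-diagonal entries of $\mathbb E^*\Lambda$ are a positive constant times $(\sqrt D/N)\kappa_{ij}\tau_{ij}^{-b-1/2}$. For $\beta>0$,
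$$(\omega_i+\omega_j)^{-\beta}=\frac1{\Gamma(\beta)}\int_0^\infty x^{\beta-1}e^{-x\omega_i}e^{-x\omega_j}dx \tag{A6}$$
is a positive semidefinite kernel. The Schur product theorem therefore gives $\mathbb E^*\Lambda\succeq(1-O(\sqrt D/N))I$. In both cases, $\mathbb P^*(\Lambda\succ0)\to1$.

On the support of $\mathbb P^*$,
$$\log\frac{d\nu}{d\mathbb P^*}\ge\sum_{i<j}(1-A_{ij})p^*_{ij}+\sum_{i<j}A_{ij}\big(\tau_{ij}V_{ij}-o(1)\big).$$
By Chebyshev's inequality, the right side equals $\{\Pr(\xi\in J)+\mathbb E[\xi;\xi\in J]+o_p(1)\}\mathcal E$. Letting $J$ increase to $(0,\infty)$ gives $\log Z\ge(1+b-o(1))\mathcal E$.

*Upper bound.* Put $U_i=\sum_jt_j\tilde\Lambda_{ij}^2$ and $r_i=\sqrt{t_iU_i}/\omega_i$. Since $G_{jj}\ge1/2$, (A5) gives $r_i\le C$ on $\mathcal G$.

Multiply (A5) by $t_i$ and sum over $i$. The first two terms become $\sum_i(t_i/G_{ii}+G_{ii}U_i)$, which is at least $2\sum_i\omega_ir_i$. With (A1), we obtain on $\mathcal G$
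$$\sum_i\omega_i(r_i-1)+\frac14\sum_it_i\max_{j\ne i}\Lambda_{ij}^2\le o(N). \tag{A7}$$

Let $p_{ij}=\omega_j/(\omega_i+\omega_j)$. For any numbers $\zeta_i$,
$$D\sum_i\zeta_i\omega_ir_i^2=\sum\nolimits_{\rm lt}\tau_{ij}(p_{ij}\zeta_i+p_{ji}\zeta_j)V_{ij}. \tag{A8}$$

Round each $r_i$ up to a positive multiple $\rho_i$ of $1/L$. This partitions $\mathcal G$ into at most $(CL)^N=e^{o(ND)}$ events $\mathcal G_\rho$. For each $\rho$, set $\zeta_i=\rho_i^{-2/(1+b)}$ and apply Lemma A.4 with
$$\gamma_{ij}(v)=-\tau_{ij}(p_{ij}\zeta_i+p_{ji}\zeta_j)v .$$
By convexity and the second equation in (2),
$$\frac DN\sum_{i<j}h_{ij}(p_{ij}\zeta_i+p_{ji}\zeta_j)^{-b}\le\frac DN\sum_{i,j}h_{ij}p_{ij}\zeta_i^{-b}=\frac Db\sum_i\omega_i\zeta_i^{-b}.$$

On $\mathcal G_\rho$, the quantity (A8) is at most $D\sum_i\zeta_i\omega_i\rho_i^2$. With $\beta=2b/(1+b)<1$, it follows that
$$Z\,\mathbb Q(\mathcal G_\rho)\le\exp\Big\{\frac{1+b}bD\sum_i\omega_i\rho_i^\beta+o(ND)\Big\}.$$
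On $[0,C]$ we have $\rho^\beta\le1+\beta(\rho-1)-c(\rho-1)^2$. Together with (A1) and (A7), this yields
$$Z\,\mathbb Q(\mathcal G_\rho)\le\exp\Big\{(1+b)\mathcal E-cD\sum_i(\rho_i-1)^2+o(ND)\Big\}. \tag{A9}$$
Sum over $\rho$ and use $\mathbb Q(\mathcal G)\to1$. □

**Proof of Theorem 2.** Divide (A9) by the lower bound on $Z$. This gives $\sum_i(r_i-1)^2=o_p(N)$, and (A7) then gives the first claim of part 2.

By (A8) with $\zeta_i=1$, there are events $\mathcal G'\subset\mathcal G$ with $\mathbb Q(\mathcal G')\to1$ on which $\sum_{\rm lt}\tau_{ij}V_{ij}\le b\mathcal E+o(ND)$. Apply Lemma A.4 with $\gamma_{ij}(v)=\phi_{ij}(v)-\tau_{ij}v$, where $|\phi_{ij}|\le1$, and use Theorem 1:
$$\mathbb E_{\mathbb Q}\Big[1_{\mathcal G'}e^{\sum_{\rm lt}(\phi_{ij}(V_{ij})+a_{ij}-a)}\Big]\le\exp\Big\{\frac DN\sum_{i<j}h_{ij}\big(\mathbb Ee^{\phi_{ij}(\xi/\tau_{ij})}-1\big)+o(ND)\Big\}. \tag{A10}$$

For part 1, assume $|g_{ij}|\le1$. Given sign vectors $y,z$, put $c_{ij}=(y_iz_j+y_jz_i)/2$, and take $\phi_{ij}=\lambda c_{ij}g_{ij}$ with $0<\lambda\le1$. By (A10) and Markov's inequality, the probability that $\mathcal G'$ occurs and
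$$\sum\nolimits_{\rm lt}c_{ij}g_{ij}(V_{ij})-\frac DN\sum_{i<j}c_{ij}h_{ij}\mathbb Eg_{ij}(\xi/\tau_{ij})>\varepsilon ND$$
is at most $\exp\{ND(-\lambda\varepsilon+C\lambda^2+o(1))\}$. Choose $\lambda$ small, and take a union bound over the $4^N$ pairs $(y,z)$. The $O(ND/L)$ heavy links and the diagonal are negligible, so part 1 follows.

Taking $g_{ij}=1$ in part 1, and $\phi_{ij}=0$ in (A10), gives
$$\sum_i|\deg_i/D-\bar h_i|=o_p(N),\qquad\sum_{i,j}A_{ij}(a_{ij}-a)=o_p(ND). \tag{A11}$$
Since $a_{ij}-a\ge\underline u(\varphi_i-\underline u)$ and $\bar h_i\ge c$, the second claim of part 2 follows. □

**Proof of Theorem 3.** Expectations are under $\mathbb Q$. The sampled units are distinct with probability $1-O(1/N)$, and $aD\bar h_i=2Dt_i$. For a symmetric $k\times k$ matrix $E$ and a smooth, compactly supported function $\psi$ of a symmetric matrix, put
$$\mathcal L_E\psi(\Psi)=\frac d{d\epsilon}\psi(\Psi+\epsilon\Psi E\Psi)\Big|_{\epsilon=0}.$$
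We show that $\Psi$ is tight and that
$$\mathbb E\big[\mathcal L_E\psi(\Psi)+\tfrac12\mathrm{tr}(E)\,\psi(\Psi)\big]\to0. \tag{A12}$$
This is an asymptotic form of the Stein–Haff identity (Haff 1979).

*Step 1: scaling a row.* Fix a smooth $\chi$ with values in $[0,1]$, equal to one on $[0,1/4]$ and to zero beyond $1/2$. Put $\chi_i=\chi(\max_{j\ne i}|\Lambda_{ij}|)$ and
$$\alpha_i=\sum_{j:A_{ij}=1}\big(a_{ij}+|\Lambda_{ij}|\,\partial_w\log f(a_{ij},|\Lambda_{ij}|)\big).$$
When $\chi_i>0$, we have $|\alpha_i|\le C\deg_i$ and
$$|\alpha_i-a\deg_i|\le\sum_jA_{ij}(a_{ij}-a)+C\deg_i\max_{j\ne i}|\Lambda_{ij}| .$$
Degrees are at most $C_1D$ outside an event of probability $2Ne^{-D}$. So Theorem 2 and (A11) give
$$\frac1N\sum_i\mathbb E\big[\,|\chi_i\alpha_i/D-2t_i|+1-\chi_i\big]\to0. \tag{A13}$$

Multiply the off-diagonal entries of row and column $i$ by a common factor, and let a dot denote the derivative in this factor at one. Condition on $\varphi$, $A$, all other entries, and the direction of the row. The length $\ell$ of the row then has a density $p$ on an interval $(0,\ell_{\max})$. It satisfies $(\ell p)'=\alpha_ip$, and $\ell p\to0$ as $\ell\to0$. As $\ell\to\ell_{\max}$, we have $\Sigma_{ii}\to\infty$.

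Let $\phi$ be bounded and Lipschitz in $\ell$, and let it tend to zero as $\Sigma_{ii}\to\infty$. Integrating $(\ell p\chi_i\phi)'$ and using $|\dot\chi_i|\le C$ gives
$$\big|\mathbb E[\chi_i(\dot\phi+\alpha_i\phi)]\big|\le C\sup|\phi|. \tag{A14}$$
An empty row contributes zero to the left side.

*Step 2: tightness.* Since $\dot\Lambda=e_ie_i'\Lambda+\Lambda e_ie_i'-2e_ie_i'$, we have
$$\dot\Sigma=2\Sigma e_ie_i'\Sigma-\Sigma e_ie_i'-e_ie_i'\Sigma .$$
For $0<\epsilon<1$ take $\phi=\min\{1,D/(\epsilon\Sigma_{ii})\}$. Then $\dot\phi\le-(D/\epsilon)1\{\Sigma_{ii}>D/\epsilon\}$, so (A14) gives
$$\mathbb E[\chi_i1\{\Sigma_{ii}>D/\epsilon\}]\le C\epsilon .$$
With (A13), this makes the diagonal of $\Psi$ tight. Since $\Psi\succeq0$, the whole matrix is tight.

*Step 3: diagonal directions.* Let $E=e_1e_1'$ and $i=i_1$. Then
$$\dot\Psi=4Dt_i\Psi E\Psi-E\Psi-\Psi E .$$
Apply (A14) to $\phi=\psi(\Psi)$, divide by $4Dt_i$, and average over the sampled units. By (A13), we obtain (A12) for this $E$. The other diagonal directions are identical.

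*Step 4: linked pairs.* Let $E=e_1e_2'+e_2e_1'$ and $(i,j)=(i_1,i_2)$. Then
$$\partial\Psi/\partial\Lambda_{ij}=-2D\sqrt{t_it_j}\,\Psi E\Psi .$$
With $g$ as in Section 2.2, put $g_{ij}=g/\{h_{ij}\mathbb Eg(\xi/\tau_{ij})\}$. These functions are uniformly bounded.

Given $A_{ij}=1$ and everything else, $\Lambda_{ij}$ has its original density restricted to the interval on which $\Lambda\succ0$. At the ends of that interval $\Sigma_{ii}\to\infty$, so $\psi(\Psi)$ vanishes there. The derivative in $w$ of the product of $g_{ij}(Dw^2)$ and the density is, in absolute value, at most $C\sqrt D$ times the density. Integration by parts gives, for fixed distinct units,
$$\big|\mathbb E[A_{ij}g_{ij}(V_{ij})\mathcal L_E\psi(\Psi)]\big|\le CD^{-1/2}\,\mathbb Q(A_{ij}=1).$$
The expected number of links is $O(ND)$. Averaging over the sampled units therefore yields
$$\mathbb E\Big[\frac NDA_{ij}g_{ij}(V_{ij})\,\mathcal L_E\psi(\Psi)\Big]\to0. \tag{A15}$$

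*Step 5: from linked pairs to all pairs.* Let $\Delta_{ij}=\frac NDA_{ij}g_{ij}(V_{ij})-1$. Theorem 2 and Lemma A.3 give $\mathbb E\|\Delta\|_\square\to0$ and $\mathbb E|\Delta_{i_1i_2}|\le C$. We claim that
$$\mathbb E[\Delta_{i_1i_2}F(\Psi)]\to0$$
for every continuous, compactly supported $F$.

By the Weierstrass theorem, it suffices to take for $F$ a monomial in the entries of $\Psi$ times a compactly supported cutoff of each diagonal entry. Fix $\Lambda$ and $i_3,\dots,i_k$. Since $\Psi_{12}=R_{ij}\sqrt{\Psi_{11}\Psi_{22}}$, such an $F(\Psi)$ has the form $y_iz_jR_{ij}^n$ with $|y_i|,|z_j|\le C$ and an integer $n\ge0$.

The entrywise power $(R_{ij}^n)$ is a correlation matrix, and hence a Gram matrix of unit vectors. By (F2), the average of $\Delta_{ij}y_iz_jR_{ij}^n$ over $I_1\times I_2$ is at most $C\|\Delta\|_\square$ in absolute value. This proves the claim.

Taking $F=\mathcal L_E\psi$ in the claim and using (A15) gives (A12) for off-diagonal $E$. By linearity, (A12) holds for every symmetric $E$.

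*Step 6: identification.* Let $\Psi\succeq0$ now denote a subsequential limit, so that (A12) holds with equality. Let $(E_n)$ be an orthonormal basis of the symmetric matrices, and put $F_\epsilon=\epsilon(\epsilon I+\Psi)^{-1}$.

Apply the identity to $E_n$ and the test function $\psi(\Psi)\,\mathrm{tr}(E_nF_\epsilon)$, extended smoothly off the cone, and sum over $n$. With $Q_\epsilon=\Psi(\epsilon I+\Psi)^{-1}$, the derivative terms add up to
$$\epsilon\,\nabla\psi(\Psi)[\Psi Q_\epsilon]-\epsilon\,\psi(\Psi)\sum_n\mathrm{tr}(E_nQ_\epsilon E_nQ_\epsilon)=O(\epsilon).$$
Hence $\mathbb E[\psi(\Psi)\,\mathrm{tr}F_\epsilon]=O(\epsilon)$. As $\epsilon\to0$, $\mathrm{tr}F_\epsilon$ tends to $\dim\ker\Psi$. So $\Psi$ is almost surely invertible.

Put $\Xi=\Psi^{-1}$. For smooth $\phi$ with compact support in the open cone, the identity becomes
$$\mathbb E\,\partial_E\phi(\Xi)=\tfrac12\mathrm{tr}(E)\,\mathbb E\phi(\Xi).$$
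Thus the law of $\Xi$, multiplied by $e^{\mathrm{tr}\,\Xi/2}$, has zero distributional gradient on a connected open set. It follows that $\Xi$ has density proportional to $e^{-\mathrm{tr}\,\Xi/2}$ on the cone. This is the Wishart density with $k+1$ degrees of freedom. □

**Proof of Corollary 1.** For $k=2$, the limiting correlation is minus the cosine of the angle between two independent standard normal vectors in $\mathbb R^3$. This is uniform on $(-1,1)$.

Next, sample $k+1$ units from the whole panel. The share of the variance of the first that is not explained by the others is $1/\{\Psi_{11}(\Psi^{-1})_{11}\}$. By Theorem 3 it converges in law to $\chi^2_2/(\chi^2_2+\chi^2_k)$, with independent terms, which has mean $2/(k+2)$. Projection on the first $k$ principal components explains at least as much total standardized variance as projection on any $k$ series. This proves the bound $k/(k+2)$.

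Finally, let $S$ consist of $k$ sampled units, and let $R^-$ be $R$ with its first $k-1$ eigencomponents removed. Then $\lambda_{\min}(R_{SS})\le\mathrm{tr}R^-_{SS}$. The conditional mean of the right side given $\Lambda$ is $\frac kN\sum_{l\ge k}\lambda_l$. So for every fixed $n\ge k$,
$$\mathbb E\big[\lambda_{\min}(R_{SS});\ \lambda_k\le\epsilon N\big]\le k\Big(n\epsilon+\frac2{n+2}\Big)+o(1).$$
By Theorem 3, the limit law of $\lambda_{\min}(R_{SS})$ has no mass at zero. Taking $n=\lceil\epsilon^{-1/2}\rceil$ shows that $\limsup_N\mathbb Q(\lambda_k\le\epsilon N)\to0$ as $\epsilon\to0$. □

**Proof of Proposition 1.** The first claim follows by substituting $m_i=2$ and $\omega_i=(2a)^{1/(1+b)}/8$ into (2).

For the second, divide the two equations in (2). The factors $\theta_i$ and $m_i^{-b}$ cancel on the right, so $m_i$ is a function of $(\omega_i,\pi_i)$. The first equation then determines $\theta_i$ from $(\omega_i,\pi_i)$. Units with a common $\pi_i$ and distinct $\theta_i$ therefore have distinct $\omega_i$.

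On those units, $h$ is diagonally congruent to $((\omega_i+\omega_j)^{-b})$. This matrix is positive definite by (A6) and the linear independence of distinct exponentials. □

**Proof of Theorem 4.** Let $S=\{i,j\}$ and $n=T-N+2$. Given $\Lambda$, the block $\hat\Lambda_{SS}$ is distributed as $n\Lambda_{SS}^{1/2}\Xi^{-1}\Lambda_{SS}^{1/2}$, where $\Xi$ is a standard $2\times2$ Wishart matrix with $n$ degrees of freedom (Muirhead 1982, Theorem 3.2.11). Since $\|\Lambda_{SS}\|\le2$, chi-square tail bounds and a union bound give
$$\max_{i,j}|\hat\Lambda_{ij}-\Lambda_{ij}|=O_p\big(\sqrt{\log N/n}\big)=o_p(D^{-1/2}).$$

The function $x\mapsto g(x^2/\varrho)$ is Lipschitz and vanishes near zero, and there are $O_p(ND)$ links. Replacing $\hat\Lambda$ by $\Lambda$ therefore changes $\hat\kappa$ by $o_p(1)$ in cut norm. By Theorem 2, $\hat\kappa$ is within $o_p(1)$ of the matrix with entries
$$\kappa_{ij}\int g(v)e^{-\varrho\tau_{ij}v}\frac{v^{b-1}}{\Gamma(b)}dv=\kappa_{ij}+O(\varrho).$$
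So the minimizer satisfies $\|\tilde\kappa-\kappa\|_\square\le C\varrho+o_p(1)$.

It remains to show that, along deterministic sequences in $\mathcal M$, the convergence $\|\tilde\kappa-\kappa\|_\square\to0$ forces the membership error to zero. Both matrices are Gram matrices of bounded vectors, so (F2) gives $N^{-2}\|\tilde\kappa-\kappa\|_F^2\to0$.

Put $x_i=\theta_i\pi_i$ and $\tilde x_i=\tilde\theta_i\tilde\pi_i$. From any subsequence, extract one along which $B$, $\tilde B$ and the empirical law of $(x_i,\tilde x_i)$ converge. Any two points $(x,\tilde x)$ and $(y,\tilde y)$ in the support of the limit satisfy
$$x'By=\tilde x'\tilde B\tilde y .$$
Each marginal support lies in the nonnegative orthant and, because of the pure units, meets every positive coordinate axis. Hence $\tilde x=Ox$ on the support, for an invertible matrix $O$ such that both $O$ and $O^{-1}$ have nonnegative entries.

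Such a matrix is a permutation matrix times a positive diagonal matrix. Since $B=O'\tilde BO$ and both $B$ and $\tilde B$ have unit diagonal, $O$ is a permutation matrix. Therefore $N^{-1}\sum_i\|\tilde\pi_i-O\pi_i\|^2\to0$ along the subsequence, which completes the proof. □
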